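# The Exact Price of Prediction Error in Non-clairvoyant Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Im, Kumar, Montazer Qaem, and Purohit introduced an error measure $\nu$ for predicted job sizes in single-machine non-clairvoyant scheduling. Since $\nu$ is on the scale of the objective, one can ask how large the relative error $\rho=\nu/\mathrm{OPT}$ may be before predictions stop being useful. We show that the answer is $\ln 2$: a randomized algorithm can beat the ratio 2 of Round-Robin on all instances with $\rho\le\rho_0$ if and only if $\rho_0<\ln 2$. When no single job dominates the objective, we determine the optimal competitive ratio at every $\rho$. It is the circular arc $1+\sqrt{2\rho-\rho^2}$ up to $\rho=2/5$, followed by a second explicit arc that reaches 2 at $\rho=\ln 2$. One algorithm approaches the whole curve without knowing the error.

Additional Key Words and Phrases: Scheduling, learning-augmented algorithms, smoothness, Gittins index

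## 1 INTRODUCTION

Consider $n$ jobs that wait for one machine, and a scheduler that wants to minimize their total completion time but learns the size $p_j$ of a job only by finishing it. Round-Robin costs at most twice the clairvoyant optimum $\mathrm{OPT}$, and even randomized algorithms cannot guarantee a smaller constant [11]. Kumar, Purohit, and Svitkina [8] showed that predicted sizes $\hat p_j$ can break this barrier if they are accurate enough.

To make "accurate enough" precise, Im et al. [7] required an error measure to be monotone and Lipschitz, and proposed
$$\nu=\mathrm{OPT}(p\vee\hat p)-\mathrm{OPT}(p\wedge\hat p),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. They obtained expected cost $(1+\epsilon)\mathrm{OPT}+O(\epsilon^{-3}\log\frac1\epsilon)\nu$ and ruled out a coefficient $O(\epsilon^{-(1-\gamma)})$ for fixed $\gamma>0$. When no $O(\epsilon^{-3}\log n)$ jobs dominate the objective, they improved the coefficient to $O(\epsilon^{-2})$, with a ratio bounded by an absolute constant for arbitrary predictions.

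### 1.1 When Is a Prediction Worth Having?

As $\nu$ is a difference of two optima, the *relative error* $\rho=\nu/\mathrm{OPT}$ keeps its meaning as instances grow. Perfect predictions have $\rho=0$, and predicting zero for every job has $\rho=1$. It is therefore natural to ask what a predictor with, say, 20% error is worth, and at what error a predictor becomes worthless. Bounds with unspecified constants answer neither question.

One might guess that the break-even point is $\rho=1$. This turns out to be correct for predictors that never overestimate, and false in general.

### 1.2 Our Contributions

Define
$$c(\rho)=\begin{cases}1+\sqrt{2\rho-\rho^2}, & 0\le\rho\le 2/5,\\[2pt] \displaystyle\min_{1/\sqrt2\le s\le1}\frac{1+s^2+s^2\rho}{Z(s)}, & 2/5<\rho<\ln2,\\[2pt] 2,&\rho\ge\ln 2,\end{cases}$$
where
$$Z(s)=\frac{1+3s^2}{2}-\frac{2s^2}{1+2s^2}-s^2\ln s .$$

| $\rho$ | 0 | 0.02 | 0.1 | 0.2 | 0.4 | 0.54 | $\ln 2$ |
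|---|---|---|---|---|---|---|---|
| $c(\rho)$ | 1 | 1.199 | 1.436 | 1.6 | 1.8 | 1.901 | 2 |

Let $P=\sum_jp_j$. We prove the following.

(1) For every $\epsilon>0$, there is a randomized algorithm with expected cost at most $(c(\rho)+\epsilon)\mathrm{OPT}+O_\epsilon(P)$ on every instance. It does not know $\rho$. (Theorem 2)

(2) No algorithm improves on $c(\rho)$ at any $\rho$, even if it knows $\rho$ and is allowed an additive $O(P)$. (Theorem 3)

(3) With no additive term, a competitive ratio below 2 on the instances with $\rho\le\rho_0$ is possible exactly when $\rho_0<\ln2$. (Corollary 1)

(4) If no size is overestimated, the optimal curve is the full quarter circle $1+\sqrt{2\rho-\rho^2}$, $0\le\rho\le1$. (Theorems 2 and 3)

The additive term is $o(\mathrm{OPT})$ whenever the largest job has size $o(\mathrm{OPT})$. This is the non-domination condition of [7], imposed only on single jobs. Under it, our algorithm approaches consistency 1 and robustness 2 simultaneously, and the optimal coefficient of $\nu$ next to $(1+\epsilon)\mathrm{OPT}$ is exactly $(1-\epsilon^2)/(2\epsilon)$ for $\epsilon\le1/2$ (Corollary 2).

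The proof has two parts. Suppose that a job could be abandoned for a penalty $r$. Varying $r$ traces a convex frontier between work done and jobs left, and the area $\Lambda$ under it is our benchmark. The first part shows that constant-size samples suffice to follow this frontier.

The second and main part bounds $\Lambda$ by $\mathrm{OPT}$ and $\nu$ with sharp constants. The difficulty is that $\Lambda$ is an integral over work, while $\mathrm{OPT}$ and $\nu$ are integrals over job size, and an instance may contain many scales with unrelated errors. We introduce *lagged* versions of the frontier whose areas are exact multiples of $\Lambda$ on every instance. With the right lag, the comparison can be made one size at a time.

### 1.3 Other Related Work

The closest work is [7]. We take from it the error measure and the idea of partially running a fresh sample in each round. We know of no later published improvement of its bounds in terms of $\nu$. Guarantees for other measures appear in [8, 10, 16].

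The tradeoff between consistency and robustness concerns only perfect and arbitrary predictions. Wei and Zhang [15] showed that a tradeoff is unavoidable, Li et al. [9] nearly determined it, and Benomar and Perchet [3] determined it for deterministic algorithms. Their setting allows no additive term.

Sampling has been used to choose among candidate schedules, up to an additive regret, by Elias et al. [5] and Benomar et al. [1]. The latter choose in this way between Round-Robin and the predicted order. Rozhoň [12] obtains exact asymptotic ratios for scheduling with testing by learning a fluid benchmark and then finding its worst case. We follow the same overall plan, with a different benchmark and extremal problem.

Our benchmark is modeled on the Gittins index policy [6, 14], through its formulation with a penalty for giving up; see, e.g., [13]. We use no theorem about that policy. Independent exponential sizes give the classical lower bound of 2 [11], and other independent sizes are used in [2]. Our hard distributions are exponentials with a plateau inserted in the tail function.

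### 1.4 Roadmap

Section 2 sets up the problem and the benchmark. Section 3 describes the algorithm, and Section 4 proves the upper bounds. Section 5 gives the matching lower bounds and derives the threshold.

## 2 FORMULATION AND BASIC PROPERTIES

### 2.1 Non-clairvoyant Scheduling

Jobs $1,\dots,n$ are available at time 0 and may be preempted for free. Job $j$ has a size $p_j>0$, revealed at its completion, and a known prediction $\hat p_j\ge0$. We index the jobs so that $\hat p_1\le\dots\le\hat p_n$. The cost $\mathrm{ALG}$ is the sum of the completion times. The instance is fixed before the algorithm draws its random bits.

Recall that $\mathrm{OPT}(p)=\sum_{i\le j}\min\{p_i,p_j\}$ and that Round-Robin costs exactly $2\,\mathrm{OPT}-P$ [11]. We write $y^+=\max\{y,0\}$.

### 2.2 Prediction Error

For a size threshold $t>0$, let
$$m=|\{j:p_j>t,\ \hat p_j>t\}|,\qquad x=|\{j:p_j>t\ge\hat p_j\}|,\qquad z=|\{j:\hat p_j>t\ge p_j\}|.$$
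Thus $S=m+x$ sizes and $\lambda=m+z$ predictions exceed $t$. Put
$$D=(S+z)^2-m^2,\qquad W=\sum_j\min\{p_j,t\}.$$
These are all functions of $t$, and we usually omit the argument. Note that $dW=S\,dt$.

**Proposition 1.** *We have $\int_0^\infty S^2\,dt\le2\,\mathrm{OPT}$, $\ \int_0^\infty D\,dt\le2\nu$, and $P\le\sqrt{2\,\mathrm{OPT}\max_jp_j}$.*

*Proof.* Counting the pairs $i\le j$ whose minimum exceeds $t$ gives $\mathrm{OPT}=\frac12\int S(S+1)\,dt$. The same formula for $p\vee\hat p$ and $p\wedge\hat p$ gives $\nu=\frac12\int(D+x+z)\,dt$. The last claim is Cauchy–Schwarz applied to $P=\int S\,dt$. □

### 2.3 The Benchmark

A *profile* $a\in[0,\infty]^n$ prescribes how long to run each job. Its work, its number of unfinished jobs, and its *loss at price $r$* are
$$T(a)=\sum_j\min\{p_j,a_j\},\qquad N(a)=|\{j:p_j>a_j\}|,\qquad L_r(a)=T(a)+rN(a).$$

**Definition 1 (Admissible and Unimodal Profiles).** A profile is *admissible* if it equals $g\wedge h$, where $g_j$ is nondecreasing in $j$, $g\ge\hat p$, and $h_j$ is nonincreasing in $j$. A profile $a$ is *unimodal* if each set $\{j:a_j\ge y\}$ is an interval of indices.

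Constant profiles are admissible, admissible profiles are unimodal, and the minimum of two unimodal profiles is unimodal. Let $V(r)$ be the infimum of $L_r(a)$ over admissible $a$. The following is all that we need to know about how $V$ depends on the predictions.

**Proposition 2.** *For all $t,r>0$:*

(i) $V(r)\le W+rS-(tm-rz)^+$.

(ii) *If $r>t$, then $V(r)-V(t)\le rx+(r-t)\lambda$.*

*Proof.* Given an admissible $a$, let $a'$ equal $t$ on the prefix $\{j:\hat p_j\le t\}$ and equal $a$ elsewhere. Setting $g_j=t$ and $h_j=\infty$ on the prefix shows that $a'$ is admissible.

The constant profile $t$ has loss $W+rS$. For $a=0$, the profile $a'$ has loss at most $W-tm+r(S+z)$. This proves (i).

For (ii), compare $L_r(a')$ with $L_t(a)$. A job in the prefix contributes at least $\min\{p_j,t\}$ to $L_t(a)$, so the prefix contributes at most $rx$ more to $L_r(a')$. Each of the other $\lambda$ jobs contributes at most $r-t$ more. Now take the infimum over $a$. □

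Since $N(a)$ takes finitely many values, $V$ is concave, nondecreasing, and piecewise linear. It equals $nr$ for $r\le\min_jp_j$ and $P$ for $r\ge\max_jp_j$. For $v\in(0,n)$, let $\pi(v)$ be the length of $\{r>0:V'(r)>v\}$. This is a positive nonincreasing step function, and $V(r)=\int_0^n\min\{\pi(v),r\}\,dv$.

Let $F(v)=\int_v^n\pi(u)\,du$, and use the convention $\pi(n+)=0$. Then
$$V(r)\le F(v)+rv,\quad\text{with equality if }\pi(v+)\le r\le\pi(v-).\tag{1}$$
When equality holds, $v$ is a supergradient of $V$ at $r$. The function $F$ decreases strictly from $P$ to $0$.

**Definition 2 (Frontier and Benchmark).** The *frontier* is $\gamma=F^{-1}:[0,P]\to[0,n]$. The *benchmark* is
$$\Lambda=\int_0^P\gamma(w)\,dw=\int_0^nF(v)\,dv=\int_0^nv\pi(v)\,dv.$$

Informally, $\gamma(w)$ is the least number of jobs that can remain after $w$ units of work, if admissible profiles may be mixed.

**Proposition 3.** *We have $\gamma(W)\le S$ whenever $S>0$. Consequently, $\Lambda\le2\,\mathrm{OPT}$.*

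*Proof.* For $r=\pi(S-)$, Equation (1) and Proposition 2(i) give $F(S)+rS=V(r)\le W+rS$. Hence $\gamma(W)\le S$, and $\Lambda=\int\gamma(W)S\,dt\le\int S^2\,dt$. □

## 3 ALGORITHM

Fix $\delta$ such that $1/\delta\ge4$ is an integer, and let $k=256\,\delta^{-10}$. The algorithm maintains a profile $a$ and calls job $j$ *alive* if $p_j>a_j$. As in [7], processing done for estimation is not credited to the profile. If an alive job has in fact completed, its size is known, and the machine idles in its place.

### 3.1 Profile Estimation

Given a price $r$ and a profile $a\le r/\delta$, we look for an extension $a\vee X$ of small loss.

```
ALGORITHM 1: Profile-Estimator(a, r)
1: Draw k alive jobs independently and uniformly at random.
2: Run each of them for r/δ units, or until it completes.
3: Among unimodal X with entries in {0, δ²r, 2δ²r, ..., r/δ}, return one
   minimizing the total contribution of the k draws to L_r(a ∨ X).
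```

Define the *estimation error* of the returned $X$ as
$$e=L_r(a\vee X)-\inf\{L_r(a\vee X'):X'\text{ unimodal},\ X'\le r/\delta\}\ \ge0.$$

**Lemma 1.** $\mathbb E[e]\le2\delta^2rN(a)$.

*Proof.* Rounding $X'$ up to the grid preserves unimodality and adds at most $\delta^2rN(a)$ to the loss.

For a grid profile $X$, an alive job $j$ contributes $\sum_{\ell=1}^{\delta^{-3}}\psi_\ell(j)\,\mathbf 1[X_j\ge\ell\delta^2r]$ to $L_r(a\vee X)-L_r(a)$. Here $\psi_\ell(j)\in[-r,r]$ is the change in its loss between grid levels $\ell-1$ and $\ell$, which does not depend on $X$. Each indicator describes an interval. By Lemma 11 in the appendix, the largest gap over all $X$ between the sample average and the average over alive jobs has expectation at most $8r\delta^{-3}/\sqrt k=\delta^2r/2$. Minimizing over the sample loses at most twice this gap per alive job. □

### 3.2 Main Algorithm

The algorithm raises the price geometrically. Its first line only serves to find a low enough starting price.

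```
ALGORITHM 2: Scheduling with Rising Prices
1: Run a uniformly random job J to completion. Set r_0 ← p_J/n and a^0 ← 0.
2: for i = 1, 2, ... while some job is alive do
3:     r_i ← (1+δ) r_{i-1}.
4:     X^i ← Profile-Estimator(a^{i-1}, r_i) and a^i ← a^{i-1} ∨ X^i.
5:     In uniformly random order, give each job j with p_j > a^{i-1}_j
       another min{p_j, a^i_j} − a^{i-1}_j units.
```

## 4 ANALYSIS

We first show that the algorithm essentially pays $\Lambda$. The remainder of the section bounds $\Lambda$ and involves no randomness.

### 4.1 Reaching the Benchmark

**Theorem 1.** *Algorithm 2 satisfies $\mathbb E[\mathrm{ALG}]\le\Lambda+O(\delta)\,\mathrm{OPT}+O(\delta^{-12})P$.*

Write $T_i=T(a^i)$ and $N_i=N(a^i)$. Let $e_i$ be the estimation error in round $i\ge1$, let $e_0=nr_0$, and put $E_i=e_0+\dots+e_i$. After termination, set $N_i=e_i=0$. The first lemma says that work done at a low price is not regretted at a higher one.

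**Lemma 2.** $T_i+r_iN_i\le(1+\delta)V(r_i)+E_i$.

*Proof.* The case $i=0$ holds by the choice of $e_0$. Let $i\ge1$ and $r=r_i$. Take any admissible profile and cap its entries at $r/\delta$, obtaining a unimodal $X$. This multiplies its loss by at most $1+\delta$, since a job whose loss rises contributed at least $r/\delta$ before and contributes $r/\delta+r$ now.

For $1\le l<i$, consider
$$\bar a=a^l\wedge(a^{l-1}\vee X)=a^{l-1}\vee(X^l\wedge X).$$
The profile $X^l\wedge X$ is unimodal and at most $r_l/\delta$, so $L_{r_l}(a^l)\le L_{r_l}(\bar a)+e_l$. Since $N(a^l)\le N(\bar a)$, the same inequality holds at the higher price $r$. The loss is a sum over jobs, and therefore
$$L_r(a^l\vee X)=L_r(a^{l-1}\vee X)+L_r(a^l)-L_r(\bar a)\le L_r(a^{l-1}\vee X)+e_l.$$
Finally, $L_r(a^i)\le L_r(a^{i-1}\vee X)+e_i$. Chaining these inequalities gives $L_r(a^i)\le L_r(X)+E_i$. □

**Lemma 3.** *For $d\in\{1,2\}$, conditionally on $r_0$,*
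$$\mathbb E\sum_{i\ge1}r_iN_{i-1}^d=O\Big(r_0n^d+\frac1\delta\int_0^\infty S^d\,dt\Big).$$
*In particular, the algorithm terminates almost surely.*

*Proof.* Comparing $X^i$ with the constant profile $r_i$ gives
$$r_iN_i\le\sum_{j:\,p_j>a^{i-1}_j}\min\{p_j,r_i\}+r_iS(r_i)+e_i\le r_i\Big(\frac{N_{i-1}}4+2S(r_i/4)\Big)+e_i.$$
By Lemma 1, the expectation of $N_i$ given the past is at most $N_{i-1}/2+2S(r_i/4)$. Using $N_i^2\le N_iN_{i-1}$ and the AM–GM inequality when $d=2$, we obtain
$$\mathbb E N_i^d\le\tfrac34\,\mathbb EN_{i-1}^d+4S(r_i/4)^d.$$
Multiply by $r_i$ and sum over the first $K$ rounds, for any $K$. The claim follows because $\frac34(1+\delta)\le\frac{15}{16}$ and $\sum_{i\ge1}r_iS(r_i/4)^d=O(\delta^{-1})\int S^d\,dt$. □

*Proof of Theorem 1.* Line 1 adds at most $np_J=n^2r_0$ to the cost, and $\mathbb E[n^2r_0]=P$. Estimation in round $i$ takes time at most $kr_i/\delta$ and delays at most $N_{i-1}$ jobs. By Lemma 3, its total expected cost is $O(\delta^{-12})P$.

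It remains to count the time spent in Line 5. Because the order is random, this contributes in expectation at most
$$\frac P2+\sum_{i\ge1}(N_{i-1}-N_i)\frac{T_{i-1}+T_i}{2}=\frac P2+\int_0^n\tilde T(v)\,dv,$$
where $\tilde T$ interpolates linearly between $T_i$ and $T_{i-1}$ on $(N_i,N_{i-1})$.

Let $\Gamma=(1+\delta)^2$. By Lemma 2, both $(T_{i-1},N_{i-1})$ and $(T_i,N_i)$ satisfy $T+r_iN\le\Gamma V(r_i)+(1+\delta)E_i$. So for $v\in(N_i,N_{i-1})$, Equation (1) gives
$$\tilde T(v)\le\Gamma V(r_i)-r_iv+(1+\delta)E_i\le\Gamma F(v/\Gamma)+(1+\delta)E_i.$$
Hence
$$\int_0^n\tilde T(v)\,dv\le\Gamma^2\Lambda+(1+\delta)\Big(n^2r_0+\sum_{i\ge1}e_iN_{i-1}\Big).$$
By Lemmas 1 and 3, the last term has expectation $O(P+\delta\,\mathrm{OPT})$. By Proposition 3, $\Gamma^2\Lambda\le\Lambda+O(\delta)\,\mathrm{OPT}$. □

### 4.2 Lagged Frontiers

Start at the point of the frontier where $v$ jobs remain, and follow the tangent there until $\xi v$ jobs remain. The work at the end of this segment is
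$$w_\xi(v)=F(v)+(1-\xi)v\pi(v),\qquad 0<\xi\le1.$$
This is nonincreasing in $v$: for $v<v'$, we have $w_\xi(v)-w_\xi(v')\ge\xi(v'-v)\pi(v')$. The horizontal distance from the end of the segment to the frontier is
$$B_\xi(v)=F(\xi v)-w_\xi(v)=\int_{\xi v}^v(\pi(u)-\pi(v))\,du\ \ge0.\tag{2}$$

**Definition 3 (Lagged Frontier).** For $w\in(0,P)$, let $U_\xi(w)$ be the length of $\{v\in(0,n):w_\xi(v)>w\}$.

For example, if $\gamma$ is linear, then $U_\xi=\min\{n,\gamma/\xi\}$.

**Lemma 4.** *The lagged frontiers have the following properties.*

(i) *$\xi U_\xi\le\gamma\le U_\xi$, and $U_\xi$ is nonincreasing in $\xi$.*

(ii) $\int_0^PU_\xi\,dw=(2-\xi)\Lambda$.

(iii) *For $\xi<1$ and each $w$, there is a price $r_\xi>0$ at which $U_\xi(w)$ is a supergradient of $V$ and $w=V(r_\xi)-\xi r_\xi U_\xi(w)$.*

(iv) *For $\xi'\le\xi<1$ and the same $w$, we have $(1-\xi')r_{\xi'}\ge(1-\xi)r_\xi$.*

*Proof.* Part (i) holds because $F(v)\le w_\xi(v)\le F(\xi v)$ and $w_\xi$ is nonincreasing in $\xi$. Since $w_\xi\le P$, we have $\int U_\xi\,dw=\int w_\xi\,dv=\Lambda+(1-\xi)\Lambda$, which is (ii).

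For (iii), let $v=U_\xi(w)>0$. Then $w_\xi(v+)\le w\le w_\xi(v-)$, where $w_\xi(n+)=0$. So $w=F(v)+(1-\xi)vr$ for some $r\in[\pi(v+),\pi(v-)]$. This $r$ is positive, since either $\pi(v+)>0$, or $v=n$ and $F(v)=0<w$. Now apply Equation (1).

For (iv), write $U,r$ and $U',r'$ for the quantities belonging to $\xi$ and $\xi'$. As $U'\ge U$ and $U$ is a supergradient at $r$,
$$V(r)-\xi rU=V(r')-\xi'r'U'\le V(r)+U(r'-r)-\xi'r'U.$$
Rearrange and divide by $U$. □

The next lemma connects the lagged frontier to the counts of Section 2.2.

**Lemma 5.** *Fix $\beta\in(0,1)$ and $t>0$ with $S>0$. At $w=W(t)$, let $r=r_\beta$ and $\theta=t/r$. Then:*

(i) $\beta U_\beta\le S-(\theta m-z)^+$.

(ii) *If $\theta<1$, then $\displaystyle U_\beta\le\frac{V(r)-V(t)}{r-t}\le\lambda+\frac{x}{1-\theta}$.*

*Proof.* Combine Lemma 4(iii) with the corresponding parts of Proposition 2. □

### 4.3 Small Errors

**Lemma 6.** *For every $b\in[1/3,1)$,*
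$$\Lambda\le\frac{2}{1+b}\,\mathrm{OPT}+\frac{2b}{1-b^2}\,\nu.$$
*If $\hat p\le p$, this holds for every $b\in(0,1)$.*

*Proof.* Let $\beta=1-b$ and $I=\beta S^2+bD$. We claim that $\beta SU\le I$ at every $t$ with $S>0$, where $U=U_\beta(W)$. Integrating the claim and using Lemma 4(ii) and Proposition 1 gives $\beta(2-\beta)\Lambda\le2\beta\,\mathrm{OPT}+2b\nu$, which is the lemma.

Under either hypothesis, $b\ge1/3$ or $z=0$. We have
$$I=S^2-b(m^2-2Sz-z^2)=\beta m^2+2mx+x^2+b(2mz+2xz+z^2).$$
Suppose that $\beta SU>I$. The first expression and Lemma 5(i) give
$$(\theta m-z)^+\le S-\beta U<b(m-2z).$$
Thus $\zeta=z/m<1/2$ and $1-\theta>\beta-(1-2b)\zeta\ge\beta(1-\zeta/2)$. By Lemma 5(ii),
$$\beta U\le\beta\lambda+\frac{x}{1-\zeta/2}\le\beta\lambda+(1+2b\zeta)x.$$
Multiply this by $m$, and add $x$ times the inequality $\beta U\le S$. We get
$$\beta SU\le\beta m^2+\beta mz+2mx+x^2+2bxz\le I,$$
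since $\beta z\le2bz$. This is a contradiction. □

### 4.4 Large Errors

For larger errors, the worst instances contain both overestimates and underestimates, and we combine two lags. Fix $s\in[1/\sqrt2,1]$ and set
$$A=1+2s^2,\qquad\beta=\frac{2s}{A},\qquad b=1-\beta,\qquad\mu=1-\frac\beta2,\qquad\beta'=1-\frac b\mu=\frac{\beta}{2-\beta}.$$
The elementary inequalities that we need about these constants are collected in Proposition 4 in the appendix.

**Lemma 7.** $Z(s)\,\Lambda\le(1+s^2)\,\mathrm{OPT}+s^2\nu$.

For $0<u\le1$, let
$$\varphi(u)=\min\{Au,2s\}+\frac{((u-s)^+)^2}{u}.$$
This equals $Au$ up to $\beta$, equals $2s$ on $[\beta,s]$, and equals $u+s^2/u$ on $[s,1]$. Hence $\int_0^1\varphi=Z(s)$. We will see in Section 5 that $\varphi$ is the rate, per unit of work, at which the right-hand side of Lemma 7 accumulates on the hard instances.

On a general instance, we rescale $\varphi$ by an effective number of jobs $Y$. Define $Y$ and the *charge* $C$, as functions of $w$, by
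$$Y=\mu U_\beta+(1-\mu)\min\{\gamma/\beta,\,U_{\beta'}\},\qquad C=Y\varphi(\gamma/Y)=2sY+\frac{((\gamma-sY)^+)^2}{\gamma}.$$
The last equality uses $\gamma\le U_\beta\le Y\le\gamma/\beta$, which follows from Lemma 4(i). We show that the charges cover the benchmark and that each charge can be paid locally.

**Lemma 8.** $\int_0^PC\,dw\ge2Z(s)\Lambda$.

**Lemma 9.** *At every $t$ with $S>0$, we have $S\cdot C(W)\le(1+s^2)S^2+s^2D$.*

Lemma 7 follows by integrating Lemma 9 over $t$ and applying Lemma 8 and Proposition 1.

### 4.5 Proofs of Lemma 8 and Lemma 9

*Proof of Lemma 8.* For $0<u\le1$, direct integration gives
$$\frac{((u-s)^+)^2}{u}=2s^2\int_s^1\frac{(u-\xi)^+}{\xi^3}\,d\xi.$$
Consequently,
$$Z(s)=s(2-\beta)+s^2\int_s^1\frac{(1-\xi)^2}{\xi^3}\,d\xi,\qquad C=2sY+2s^2\int_s^1\frac{(\gamma-\xi Y)^+}{\xi^3}\,d\xi.\tag{3}$$
For $\xi'\le\xi$, put $H_{\xi,\xi'}=\min\{\gamma/\xi,U_{\xi'}\}-U_\xi\ge0$. Then $Y-U_\beta=\frac\beta2H_{\beta,\beta'}$. For $\xi\in[s,1]$,
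$$(\gamma-\xi Y)^+\ge(\gamma-\xi U_\beta)^+-\xi(Y-U_\beta)=\gamma-\xi U_\xi-\xi H_{\xi,\beta}-\xi(Y-U_\beta).$$
Substituting this in Equation (3) and using $2s-2s^2\int_s^1\xi^{-2}d\xi=2s^2$, we obtain
$$C\ge\Big[2sU_\beta+2s^2\int_s^1\frac{\gamma-\xi U_\xi}{\xi^3}\,d\xi\Big]+2s^2\Big[\frac\beta2H_{\beta,\beta'}-\int_s^1\frac{H_{\xi,\beta}}{\xi^2}\,d\xi\Big].$$
By Lemma 4(ii), $\int(\gamma-\xi U_\xi)\,dw=(1-\xi)^2\Lambda$. So the first bracket integrates over $w$ to exactly $2Z(s)\Lambda$. It remains to show that the second has a nonnegative integral.

Integrating over level sets gives
$$\int_0^PH_{\xi,\xi'}\,dw=\int_0^n\big(\min\{F(\xi v),w_{\xi'}(v)\}-w_\xi(v)\big)\,dv=\int_0^n\min\{B_\xi(v),(\xi-\xi')v\pi(v)\}\,dv.\tag{4}$$
The integrand in Equation (2) is nonincreasing in $u$, so its average over $[\xi v,v]$ is nonincreasing in $\xi$. Hence $B_\xi\le\frac{1-\xi}{b}B_\beta$ for $\xi\ge\beta$. For every $v$, Proposition 4(ii) and (iii) now give
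$$\begin{aligned}\int_s^1\frac{\min\{B_\xi,(\xi-\beta)v\pi\}}{\xi^2}\,d\xi&\le\min\Big\{\frac{B_\beta}{b}\int_s^1\frac{1-\xi}{\xi^2}\,d\xi,\ \ v\pi\int_s^1\frac{\xi-\beta}{\xi^2}\,d\xi\Big\}\\&\le\frac\beta2\min\{B_\beta,(\beta-\beta')v\pi\}.\end{aligned}$$
Integrate over $v$ and apply Equation (4) to both sides. □

*Proof of Lemma 9.* Let $r$ and $\theta$ be as in Lemma 5, and let $I=(1+s^2)S^2+s^2D$.

*1. Two bounds on $Y$.* Lemma 5(i) and $\gamma(W)\le S$ give
$$\beta Y\le x+y,\qquad\text{where } y=m-\mu(\theta m-z)^+\le m.\tag{5}$$
We also claim that
$$Y\le\lambda+\frac{x}{1-\theta}\qquad\text{if }\theta\le b/\mu.\tag{6}$$
By Lemma 4(iv), $r_{\beta'}\ge\mu r$. So $V'\ge U_{\beta'}$ on $(0,\mu r)$, while $V'\ge U_\beta$ on $(0,r)$. The fraction of $[t,r]$ lying above $\mu r$ is at most $\frac{1-\mu}{1-\theta}\le\frac{1-\mu}{\beta'}=\mu$. Thus the average of $V'$ over $[t,r]$ is at least $\mu U_\beta+(1-\mu)U_{\beta'}\ge Y$, and Lemma 5(ii) gives Equation (6).

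*2. The linear part of the charge.* We show that
$$\beta SY\le\beta m\lambda+2mx+x^2+\beta s\,xz.\tag{7}$$
If $y\le\beta\lambda$, then Equation (5) gives $\beta SY\le my+mx+xy+x^2$, which suffices.

Otherwise $m>0$. Put $\zeta=z/m$ and $\bar\theta=\max\{\theta,\zeta\}$. The inequality $y>\beta\lambda$ reads $\mu(\bar\theta-\zeta)+\beta\zeta<b$. Hence $(\bar\theta,\zeta)$ lies in the triangle with vertices
$$(0,0),\qquad(b/\mu,\,0),\qquad(b/\beta,\,b/\beta).$$
As $\mu\le\beta$, we have $\theta\le\bar\theta\le b/\mu<1$. Multiply Equation (6) by $\beta m$ and Equation (5) by $x$, and add:
$$\beta SY\le\beta m\lambda+x^2+mx\Big(\frac{\beta}{1-\bar\theta}+1-\mu(\bar\theta-\zeta)\Big).$$
It is therefore enough to prove
$$\frac{\beta}{1-\bar\theta}\le1+\mu(\bar\theta-\zeta)+\beta s\zeta$$
on the triangle. By convexity, we need only check the vertices. At the first, the inequality is $\beta\le1$. At the second, both sides equal $1+b$. At the third, it is $1+\frac{b^2}{1-2b}\le1+sb$, that is, $b(1+2s)\le s$. This holds by Proposition 4(i).

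*3. The whole charge.* Expanding $I$ gives
$$I=(m-s\lambda)^2+A\,(\beta m\lambda+2mx+x^2+\beta s\,xz),$$
so Equation (7) yields $I\ge2sSY+(m-s\lambda)^2$. On the other hand, $((u-sY)^+)^2/u$ is nondecreasing in $u$, and $\gamma\le S$, so
$$SC\le2sSY+((S-sY)^+)^2.$$
If $S-sY\le(m-s\lambda)^+$, we are done. Otherwise $sY<S$ and $Y<\lambda+x/s\le\lambda+\sqrt2\,x$, and the last bound reads $SC\le S^2+s^2Y^2$. We compare this with $I=S^2+s^2(S^2+D)$.

If $m\le z$, then $D\ge S^2$, and so $I\ge2S^2\ge S^2+s^2Y^2$. If $m>z$, then $m\ge\lambda/2$, and
$$S^2+D=\lambda^2+2(\lambda+m)x+2x^2\ge(\lambda+\sqrt2\,x)^2\ge Y^2.\qquad\square$$

### 4.6 The Final Guarantee

**Theorem 2.** *For every $\epsilon\in(0,1)$, there is a randomized algorithm such that, on every instance,*
$$\mathbb E[\mathrm{ALG}]\le(c(\rho)+\epsilon)\,\mathrm{OPT}+O(\epsilon^{-12})P,\qquad\text{where }\rho=\nu/\mathrm{OPT}.$$
*If $\hat p\le p$, then $\rho\le1$ and $c(\rho)$ can be replaced by $1+\sqrt{2\rho-\rho^2}$.*

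*Proof.* By Theorem 1 with $\delta=\Theta(\epsilon)$, it suffices to bound $\Lambda/\mathrm{OPT}$. Substituting $b=\frac{1-\eta}{1+\eta}$ in Lemma 6 gives
$$\Lambda\le(1+\eta)\,\mathrm{OPT}+\frac{1-\eta^2}{2\eta}\,\nu\tag{8}$$
for $0<\eta\le1/2$, and for $0<\eta<1$ if $\hat p\le p$. Take $\eta=\sqrt{\rho/(2-\rho)}$, passing to the limit if $\rho\in\{0,1\}$. The right-hand side becomes $(1+\sqrt{2\rho-\rho^2})\,\mathrm{OPT}$, and $\eta\le1/2$ exactly when $\rho\le2/5$. The other two pieces of $c$ come from Lemma 7 and Proposition 3. □

## 5 LOWER BOUNDS

The hard instances give every job the same prediction.

**Theorem 3.** *For every $\rho\ge0$ and every randomized algorithm, there is a sequence of instances with*
$$\nu/\mathrm{OPT}\to\rho,\qquad P/\mathrm{OPT}\to0,\qquad\liminf\mathbb E[\mathrm{ALG}]/\mathrm{OPT}\ge c(\rho).$$
*For $\rho\le1$, the same holds with $1+\sqrt{2\rho-\rho^2}$ in place of $c(\rho)$ and with instances satisfying $\hat p\le p$.*

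For $s\in(0,1]$ and $h\in[0,1]$, let $\tau=-\ln s$ and $q=\tau+h$. Every prediction is $q$. The sizes are independent, with
$$G(t)=\Pr[p_j>t]=\begin{cases}e^{-t},&t<\tau,\\ s,&\tau\le t<q,\\ s(1-h)e^{-(t-q)},&t\ge q.\end{cases}$$
Let $u(t)=\int_t^\infty G$. Then $u=G$ outside $[\tau,q)$, and on that interval $u$ falls from $s$ to $s(1-h)$. In particular, $u(0)=1$ and $u\le G$, so
$$\Pr[p_j\le t]\le\mathbb E\min\{p_j,t\}\quad\text{for all }t\ge0.\tag{9}$$
Define
$$\bar o=\int_0^\infty G^2\,dt,\qquad\bar\nu=\int_0^q(1-G^2)\,dt+\int_q^\infty G^2\,dt.$$

**Lemma 10.** *For every algorithm, there is a sequence of instances in the support of these distributions with $\nu/\mathrm{OPT}\to\bar\nu/\bar o$, $\ P/\mathrm{OPT}\to0$, and $\liminf\mathbb E[\mathrm{ALG}]/\mathrm{OPT}\ge1/\bar o$.*

*Proof.* Fix a time $T$ and a job $j$, and condition on the random bits and the other sizes. Let $a_j$ be the processing that $j$ would receive by time $T$ if its size exceeded $T$. Then $j$ completes by $T$ exactly when $p_j\le a_j$, and it receives $\min\{p_j,a_j\}$ units. By Equation (9), its probability of completing is at most its expected processing. Summing over $j$, the expected number of completions by time $T$ is at most $T$.

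Both $\mathrm{OPT}$ and $\nu$ are sums over pairs of jobs, in which terms on disjoint pairs are independent. Their variances are thus $O(n^3)$. So $2\,\mathrm{OPT}/n^2\to\bar o$, $\ 2\nu/n^2\to\bar\nu$, and $P/n^2\to0$ in probability. Choose events $\mathcal E_n$ of probability $1-o(1)$ on which all three quantities are within $o(1)$ of their limits. The cost is the integral of the number of unfinished jobs, so
$$\mathbb E[\mathrm{ALG}\cdot\mathbf 1_{\mathcal E_n}]\ge\int_0^n(n\Pr[\mathcal E_n]-T)\,dT=\big(\tfrac12-o(1)\big)n^2.$$
Some instance in $\mathcal E_n$ has at least this expected cost. □

*Proof of Theorem 3.* We apply Lemma 10 to three families of parameters.

*1. The circle.* Take $s=1$, so that no size is overestimated. Then $\bar o=(1+h^2)/2$ and $\bar\nu=(1-h)^2/2$. The value $\rho=\bar\nu/\bar o$ satisfies $1-\rho=\frac{2h}{1+h^2}$ and covers $[0,1]$. Moreover,
$$\frac1{\bar o}=1+\frac{1-h^2}{1+h^2}=1+\sqrt{2\rho-\rho^2}.$$

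*2. The flat part.* Take $h=0$, so that the sizes are exponential. Then $1/\bar o=2$ and $\bar\nu/\bar o=2q-1+2e^{-2q}$. This equals $\ln2$ at $s=1/\sqrt2$ and tends to infinity as $s\to0$.

*3. The second arc.* Take $s\in[1/\sqrt2,1]$, and choose $h$ with $s(1-h)=\beta$, in the notation of Section 4.4. The integrand of $(1+s^2)\bar o+s^2\bar\nu$ is $G^2+s^2$ before $q$ and $AG^2$ afterwards. On each of the three pieces of $G$, it equals $G\varphi(u)$. Since $du=-G\,dt$,
$$(1+s^2)\bar o+s^2\bar\nu=\int_0^1\varphi(u)\,du=Z(s).$$
Hence $1/\bar o=(1+s^2+s^2\rho)/Z(s)$ for $\rho=\bar\nu/\bar o$. This $\rho$ is continuous in $s$. It equals $2/5$ at $s=1$, where $h=1/3$, and $\ln2$ at $s=1/\sqrt2$, where $h=0$. So every $\rho\in(2/5,\ln2)$ occurs, with $1/\bar o\ge c(\rho)$. □

The linear bounds of Proposition 3, Lemma 6 (with $b\ge1/3$), and Lemma 7 hold at every $\rho$. By Theorems 1 and 3, none of them falls below $c$, so $c$ is their lower envelope. In particular, $c$ is concave, nondecreasing, and continuous.

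The break-even point can now be stated for all instances, since Round-Robin already beats 2 whenever the additive term matters.

**Corollary 1.** *There is a randomized algorithm with competitive ratio strictly below 2 on the class of all instances with $\nu\le\rho_0\,\mathrm{OPT}$ if and only if $\rho_0<\ln2$.*

*Proof.* Let $\rho_0<\ln2$. Lemma 7 with $s=1/\sqrt2$ gives $\Lambda\le\frac{6+2\rho_0}{3+\ln2}\,\mathrm{OPT}$ on this class. By Theorem 1, there are constants $\eta,K>0$ and an algorithm with expected cost at most $(2-\eta)\,\mathrm{OPT}+KP$. Run it with probability $1/(K+1)$. Otherwise run Round-Robin, which costs $2\,\mathrm{OPT}-P$. The terms in $P$ cancel, and the ratio is at most $2-\eta/(K+1)$.

For $\rho_0\ge\ln2$, apply Theorem 3 with $\rho<\ln 2$ and let $\rho\uparrow\ln2$. □

**Corollary 2.** *For $0<\epsilon\le1/2$, the infimum of the coefficients $f$ for which some algorithm guarantees $\mathbb E[\mathrm{ALG}]\le(1+\epsilon)\,\mathrm{OPT}+f\nu+O(P)$ is $(1-\epsilon^2)/(2\epsilon)$.*

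*Proof.* For the upper bound, use Theorem 1 and Equation (8) with $\eta\uparrow\epsilon$. For the lower bound, apply Theorem 3 at $\rho=2\epsilon^2/(1+\epsilon^2)$, where $c(\rho)=1+\epsilon+\frac{1-\epsilon^2}{2\epsilon}\rho$. □

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

Under the measure $\nu$, predictions are useful in the worst case exactly when their relative error is below $\ln2$. This threshold holds over all instances. The full curve $c$ is established only up to an additive multiple of the total job size, and we do not know whether an algorithm that is told $\rho$ can attain $c(\rho)$ without that term. We have not optimized the factor $\epsilon^{-12}$, which is far too large for practical use. It would also be interesting to find the curve and the threshold for deterministic algorithms, and for weighted jobs.

## A APPENDIX

### A.1 Concentration Bounds

**Lemma 11.** *Let $j_1,\dots,j_k$ be independent copies of a random index $j\in\{1,\dots,n\}$, and let $|\psi|\le r$. Then*
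$$\mathbb E\max_{Q}\Big|\frac1k\sum_{i=1}^k\psi(j_i)\mathbf 1[j_i\in Q]-\mathbb E\big[\psi(j)\mathbf 1[j\in Q]\big]\Big|\le\frac{8r}{\sqrt k},$$
*where $Q$ ranges over intervals of indices.*

*Proof.* An interval is a difference of two prefixes, so restricting to prefixes costs a factor 2. The standard symmetrization inequality [4] costs another factor 2 and replaces the deviation by $\frac1k\sum_i\sigma_i\psi(j_i)\mathbf 1[j_i\in Q]$, with independent uniform signs $\sigma_i$. Given the sample, sorted by index, these are partial sums of a martingale with final variance at most $r^2/k$. By Doob's $L^2$ inequality, their expected maximum absolute value is at most $2r/\sqrt k$. □

### A.2 Inequalities for the Constants

**Proposition 4.** *For $s\in[1/\sqrt2,1]$ and the constants of Section 4.4:*

(i) *$\mu\le2/3\le\beta\le1/\sqrt2\le s$, and $b(1+2s)\le s$.*

(ii) $\displaystyle\frac1b\int_s^1\frac{1-\xi}{\xi^2}\,d\xi\le\frac\beta2$.

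(iii) $\displaystyle\int_s^1\frac{\xi-\beta}{\xi^2}\,d\xi\le\frac\beta2(\beta-\beta')$.

*Proof.* (i) On this range, $\beta$ decreases from $1/\sqrt2$ to $2/3$. Also, $A\,(b(1+2s)-s)=(1-s)(1-2s^2)\le0$.

(ii) Since $\xi^{-2}\le2$, the integral is at most $(1-s)^2$. As $b\ge1-s$, the left-hand side is at most $1-s<1/3\le\beta/2$.

(iii) The left-hand side equals $-\ln s-\frac{2(1-s)}{1+2s^2}$. Its derivative in $s$ is
$$-\frac{(2s^2-1)(2s^2+2s-1)}{s(1+2s^2)^2}\le0.$$
So it is at most its value at $1/\sqrt2$, namely $\frac{\ln2}2-1+\frac1{\sqrt2}<0.054<\frac1{18}$. The right-hand side equals $\frac{\beta^2(1-\beta)}{2(2-\beta)}$. This is at least $\frac1{18}$ exactly when $(3\beta-2)(3\beta^2-\beta-1)\le0$, which holds on $[2/3,1/\sqrt2]$. □

## REFERENCES

[1] Ziyad Benomar, Romain Cosson, Alexander Lindermayr, and Jens Schlöter. 2025. Non-clairvoyant scheduling with progress bars. arXiv:2509.19662.

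[2] Ziyad Benomar and Vianney Perchet. 2024. Non-clairvoyant scheduling with partial predictions. In *ICML*.

[3] Ziyad Benomar and Vianney Perchet. 2026. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503.

[4] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[5] Marek Elias, Haim Kaplan, Yishay Mansour, and Shay Moran. 2024. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413.

[6] John C. Gittins. 1979. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B* 41, 2, 148–177.

[7] Sungjin Im, Ravi Kumar, Mahshid Montazer Qaem, and Manish Purohit. 2023. Non-clairvoyant scheduling with predictions. *ACM Trans. Parallel Comput.* 10, 4, Article 19.

[8] Ravi Kumar, Manish Purohit, and Zoya Svitkina. 2018. Improving online algorithms via ML predictions. In *NeurIPS*. 9661–9670.

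[9] Sizhe Li, Nicolas Christianson, and Tongxin Li. 2026. Near-optimal consistency-robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037.

[10] Alexander Lindermayr and Nicole Megow. 2022. Permutation predictions for non-clairvoyant scheduling. In *SPAA*. 357–368.

[11] Rajeev Motwani, Steven Phillips, and Eric Torng. 1994. Nonclairvoyant scheduling. *Theoret. Comput. Sci.* 130, 1, 17–47.

[12] Václav Rozhoň. 2026. Test or run? Scheduling jobs of unknown length. arXiv:2608.30911.

[13] Ziv Scully and Mor Harchol-Balter. 2021. The Gittins policy in the M/G/1 queue. arXiv:2111.10703.

[14] Kenneth C. Sevcik. 1974. Scheduling for minimum total loss using service time distributions. *J. ACM* 21, 1, 66–75.

[15] Alexander Wei and Fred Zhang. 2020. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In *NeurIPS*.

[16] Tianming Zhao and Albert Zomaya. 2026. On smoothness bounds for non-clairvoyant scheduling with predictions. In *ICLR*.
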